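# Certifying Entropy for TRNGs: The Optimal Price of a Changing Source

Claude

*Autonomous unpublished manuscript*

## Abstract

A true random number generator needs a lower bound on its entropy that remains valid when the source changes. Skorski gave such a bound for $n$ independent samples whose distribution changes at most $t$ times. At confidence $1-\epsilon$, it falls short of the collision entropy $\ln K$ of an i.i.d. source by $O(\sqrt{K\lambda/n}+K(t+1)/n)$ per sample, where $\lambda=\ln(1/\epsilon)$.

We determine the best possible loss in this model, up to absolute constants, for every $\epsilon\le 1/16$. Our estimator is valid for all sources in the model, and it is:

(a) **Accurate:** on i.i.d. sources, and whenever all samples have the same collision entropy $\ln K$, it loses
$$O\left(\sqrt{\frac{\sqrt K\lambda}{n}}+\Big(\frac{tK\lambda}{n^2}\Big)^{1/3}+\frac{t\ln(2K)}{n}\right).$$

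(b) **Optimal:** in the worst case over i.i.d. sources with a given bound on the entropy, no valid estimator does better by more than a constant factor.

(c) **Efficient:** it makes one pass. A variant storing a single sample loses $O(\sqrt{K\lambda/n}+t\ln(2K)/n)$ on the same sources.

When the entropy itself may vary, we also find the optimal two-sided error up to logarithmic factors.

## 1 Introduction

### 1.1 Certifying Entropy for True Random Number Generators

A true random number generator (TRNG) hashes readings of a physical process into a shorter string. The safe length of this string is governed by the collision entropy of the readings [HILL99]. Overestimating it endangers the keys, while underestimating it wastes samples. The environment, or an attacker who controls it, may also alter the process while it is being read [BST03]. An estimate should therefore be safe under such changes, and nearly exact when the source is healthy.

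> **Problem:** How much entropy must an estimator give up in order to be safe against $t$ changes of the source?

### 1.2 Related Works

The closest work is by Skorski [Sko16], whose model we use. His Theorem 1 counts collisions between adjacent samples and subtracts a correction of order $\sqrt{K\lambda/n}+K(t+1)/n$. A loss of one bit then requires about $K(\lambda+t)$ samples. We know of no better bound in this model.

The case $t=0$ is well understood. Following [AOST17, OS17], it was shown in [Sko20, Sko26] that counting collisions among all pairs gives error $\delta$ from $O(\sqrt K\lambda/\delta^2)$ samples, and in [Sko26] that this is optimal in the worst case. That estimator is unsafe when the source changes. On $t+1$ long segments of equal length and entropy with disjoint supports, it overestimates by about $\ln(t+1)$.

Collision counting with limited memory is studied for i.i.d. data in [CMVW16, DGKR19]. Garg et al. [GPSV23] test non-identically distributed samples, but they know which samples share a distribution, and their target is the average distribution. Zhu et al. [ZML+20] estimate min-entropy of time-varying data by combining change detection with neural predictors.

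### 1.3 Our Contributions

Our basic tool counts collisions inside short blocks and damps each count by a logarithm.

**Algorithm 1: Damped Block Counter**

```
Data:   samples x_1,...,x_n; integer w ≥ 2; real θ > 0; λ = ln(1/ε)
Result: a set of accepted levels k
1  S ← 0
2  for each block B of w consecutive samples (the last may be shorter) do
3      Z_B ← number of pairs i < j in B with x_i = x_j
4      S ← S + ln(1 + θ·Z_B)
5  R ← θ·n·(w−1) / (2·(S+λ))
6  accept every real k ≥ w²/4 with k + θ·(√k + w)² ≤ R
```

We prove the following.

(a) **An explicit certificate.** An accepted level $k$ guarantees, at confidence $1-\epsilon$, total collision entropy at least $(n-2t-1)\ln k-3(t+1)w$ (Theorem 1).

(b) **The optimal loss.** Several counters run in parallel give an estimator that needs no prior knowledge of the entropy (Theorem 2). Its worst-case loss on i.i.d. sources is optimal up to a constant factor (Theorem 3).

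(c) **Provable security.** The samples used for the estimate can also be hashed into a key, even if the key length is made public (Corollary 2).

(d) **Varying entropy.** Over an alphabet of size $M$, the optimal two-sided error is $\min\{1,(\sqrt M\lambda/n)^{1/2}+t\sqrt M/n\}$, up to a factor $O(\ln^3(nM))$ (Theorem 4).

### 1.4 Source Model

Throughout, the alphabet has size $M\ge2$, the integers $t,n$ satisfy $0\le t<n$, and $0<\epsilon\le1/16$. A source $X_1,\dots,X_n$ is *$t$-switching* if

- the $X_i$ are independent, and
- $X_i$ and $X_{i+1}$ have different distributions for at most $t$ indices $i$.

The distributions and the change points are unknown. As in [Sko16], they are fixed in advance and do not react to the samples.

### 1.5 Convergence Bounds

| Estimator | Changes | Stored samples | Samples for loss $\delta$ |
|---|---|---|---|
| [Sko16] | $t$ | $1$ | $K\lambda/\delta^2+tK/\delta$ |
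| [Sko20, Sko26] | none | all | $\sqrt K\lambda/\delta^2$ |
| this paper | $t$ | $1$ | $K\lambda/\delta^2+t\ln K/\delta$ |
| this paper | $t$ | at most $\sqrt M$ | $\sqrt K\lambda/\delta^2+\sqrt{tK\lambda}/\delta^{3/2}+t\ln K/\delta$ |

**Table 1.** Sample sizes, up to constants, for small $\delta$ on an i.i.d. source of entropy $\ln K\ge\ln 2$. The last row is optimal in the worst case.

### 1.6 Our Techniques

Blocks of length $w\le\sqrt K$ give statistical error about $\sqrt{K\lambda/(nw)}$. We show that each change costs only $O(w+\ln K)$ in total entropy. Balancing the two effects produces the cube root.

Logarithmic damping comes from Catoni [Cat12], and the form $\ln(1+\theta z)$ appears in [SAAC24]. The variance bound for collisions is classical [GR00]. We combine the counters by the standard device of testing hypotheses in a fixed order.

The cube-root lower bound plants Paninski's perturbation [Pan08] in short random bursts, in the manner of sparse mixture detection [Ing97]. Perturbing one heavy symbol is the usual i.i.d. argument [AOST17, Sko26], and the use of point masses to imitate randomness appears in [GPSV23]. Section 5 uses moment matching as in [WY16].

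### 1.7 Organization

Section 2 collects definitions and inequalities. Section 3 states and proves the main result. Section 4 gives a numerical example, and Section 5 treats sources of varying entropy.

## 2 Preliminaries

### 2.1 Divergence Measures

Statistical distance is half the $\ell_1$ distance. We use the standard facts that $\mathrm{KL}(P\|Q)$ is additive over product measures, that $\mathrm{KL}(P\|Q)\le\chi^2(P\|Q)=\sum (P-Q)^2/Q$, and that for every event $A$
$$\mathrm{KL}(P\|Q)\ge P(A)\ln\frac1{Q(A)}-\ln2. \tag{1}$$

### 2.2 Entropy Notions

Entropy is measured in nats unless bits are specified.

▶ **Definition 1.** Let $\mathrm{CP}(X)=\sum_x\Pr[X=x]^2$. For a source with independent samples put
$$H_2=\frac1n\sum_{i=1}^n\ln\frac1{\mathrm{CP}(X_i)},\qquad \frac1K=\frac1n\sum_{i=1}^n\mathrm{CP}(X_i).$$

We call $H_2$ the *rate*. The collision entropy of $(X_1,\dots,X_n)$ is $nH_2$. We have $1\le K\le M$, and $\ln K\le H_2$ by Jensen's inequality. Equality holds when all samples have the same collision entropy. The proof in [Sko16] also bounds $H_2$ through $\ln K$.

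▶ **Definition 2.** A possibly randomized estimator $\hat H$ is *sound* if $\Pr[\hat H>H_2]\le\epsilon$ for every $t$-switching source. It *loses* $d$ on a source if $\Pr[\hat H\le H_2-d]>1/2$ for that source.

### 2.3 Useful Inequalities

▶ **Lemma 1.** *The number $Z$ of colliding pairs among $\ell$ i.i.d. samples with collision probability $q$ has mean $\mu=\binom\ell2q$ and variance at most $\mu(1+\sqrt{8\mu})$.*

*Proof.* Let $p$ be the distribution. The variances of the pair indicators sum to at most $\mu$, and disjoint pairs are independent. There are $\ell(\ell-1)(\ell-2)\le(\ell(\ell-1))^{3/2}$ ordered couples of pairs sharing exactly one index. Each has covariance at most $\sum_xp(x)^3\le q^{3/2}$, so together they contribute at most $(2\mu)^{3/2}$. ◀

For fixed $\theta>0$, define the nonnegative increasing functions
$$y(\mu)=\frac{\theta\mu}{1+\theta+\theta\sqrt{8\mu}},\qquad g(\mu)=\ln(1+y(\mu)).$$

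▶ **Lemma 2.** *If $Z\ge0$ has mean $\mu$ and variance at most $\mu(1+\sqrt{8\mu})$, then $\mathbf E[1/(1+\theta Z)]\le e^{-g(\mu)}$.*

*Proof.* We may assume $\mu>0$. By the Cauchy–Schwarz inequality,
$$\mathbf E\frac{\theta Z}{1+\theta Z}\ge\frac{\theta\mu^2}{\mathbf E[Z(1+\theta Z)]}\ge\frac{\theta\mu}{1+\theta(1+\sqrt{8\mu}+\mu)}=\frac{y(\mu)}{1+y(\mu)}.$$
Subtract both sides from $1$. ◀

▶ **Lemma 3.** *For $0<\mu\le2$ there is $\kappa\ge g(\mu)/3$ such that $g(\nu)\ge g(\mu)+\kappa\ln(\nu/\mu)$ for all $\nu>0$.*

*Proof.* Write $y=y(\mu)$, and note that $y\le\sqrt{\mu/8}\le1/2$. The function $s\mapsto y(\mu s^2)$ has the form $s^2/(\alpha+\beta s)$ with $\alpha,\beta>0$. It is therefore convex on $s\ge0$, and its derivative at $1$ is $cy$ for some $c\in[1,2]$.

Put $\rho=cy/(1+y)$, so that $2y/3\le\rho\le1$. The tangent at $1$ and the weighted AM–GM inequality give
$$1+y(\mu s^2)\ge(1+y)(1-\rho+\rho s)\ge(1+y)s^\rho .$$
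Take $s=\sqrt{\nu/\mu}$ and $\kappa=\rho/2\ge y/3\ge g(\mu)/3$. ◀

## 3 Main Result

▶ **Theorem 1** (The certificate). *Run Algorithm 1 on a $t$-switching source.*

*(a) With probability at least $1-\epsilon$, every accepted $k$ satisfies*
$$H_2\ge\Gamma_w(k):=\ln k-\frac{(2t+1)\ln k+3(t+1)w}{n}.$$

*(b) For each $\lambda'>0$, with probability at least $1-e^{-\lambda'}$,*
$$\frac1R\le\frac1K+\frac{2(\lambda+\lambda')}{\theta n(w-1)}.$$

To tune the counter, fix a budget of $m\in\{1,2,\dots,\infty\}$ stored samples. For $k\ge1$ define
$$a(k)=\sqrt{\frac{\sqrt k\lambda}{n}},\qquad b(k)=\Big(\frac{tk\lambda}{n^2}\Big)^{1/3},\qquad \eta_m(k)=a(k)+b(k)+\sqrt{\frac{k\lambda}{nm}},$$
$$\Delta_m(k)=\min\Big\{\ln k,\ \ln(1+\eta_m(k))+\frac{t\ln(2k)}n\Big\}.$$
For $j=0,1,\dots$ put
$$\theta_j=\eta_m(4^j),\qquad u_j=\frac{4^j\lambda}{n\theta_j^2},\qquad w_j=1+\lceil u_j\rceil .$$
Call the scale $j$ *active* if $4^j\le M$ and $\theta_j\le1/66$.

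**Algorithm 2: Entropy Certifier**

```
1  in one pass, run Algorithm 1 with (w_j, θ_j) for every active j
2  Ĥ ← 0
3  for each active j, in increasing order, do
4      if counter j does not accept 4^j then break
5      k_j ← largest k in [4^j, 4^(j+1)] accepted by counter j
6      Ĥ ← max(Ĥ, Γ_{w_j}(k_j))
7      if k_j < 4^(j+1) then break
8  return Ĥ
```

▶ **Theorem 2** (The estimator). *Algorithm 2 is sound. It stores at most $\min\{m,\sqrt M\}$ past samples and $O(\ln M)$ numbers. For an absolute constant $C$ and every $t$-switching source,*
$$\Pr\big[\hat H\ge\ln K-C\Delta_m(K)\big]\ge1-\epsilon .$$

▶ **Theorem 3** (Optimality). *Let $\hat H$ be any sound estimator.*

*(a) For every integer $2\le k\le M$, it loses $\Delta_\infty(k)/202$ on some i.i.d. source supported on at most $k$ symbols.*

*(b) If $\Pr[\hat H>H_2-1]\ge1/2$ on even one i.i.d. source with $H_2=\ln K\ge4$, then $n=\Omega(\sqrt K\lambda+\sqrt{tK\lambda}+t\ln K)$.*

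▶ **Corollary 1** (Sample complexity). *Let $2\le k\le M$ be an integer and $0<\delta\le1/300$. Consider sound estimators that satisfy $\Pr[\hat H\ge H_2-\delta]\ge1-\epsilon$ on all i.i.d. sources with $H_2\le\ln k$. The least $n$ for which one exists is*
$$\Theta\left(\frac{\sqrt k\lambda}{\delta^2}+\frac{\sqrt{tk\lambda}}{\delta^{3/2}}+\frac{t\ln k}{\delta}\right).$$

*Proof.* Since $\Delta_\infty$ is nondecreasing, Theorem 2 shows that $C\Delta_\infty(k)\le\delta$ suffices. By Theorem 3(a), $\Delta_\infty(k)\le202\delta<\ln2$ is necessary. Up to constants, each condition says that $a(k)$, $b(k)$ and $t\ln k/n$ are $O(\delta)$. ◀

▶ **Corollary 2** (Provable security). *Let $X=(X_1,\dots,X_n)$ be $t$-switching and let $\hat H$ be the output of Algorithm 2. Put $\ell=\max\{0,\lfloor(n\hat H-2\lambda)/\ln2\rfloor\}$. Let $F$ be an independent hash function with sufficiently long output, every prefix of which is universal (for example, a random binary matrix). Then*
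$$(F,\ \ell,\ \text{the first $\ell$ bits of }F(X))$$
*is within statistical distance $2\epsilon$ of $(F,\ell,\ell\text{ uniform bits})$.*

*Proof.* Define $\ell^*$ like $\ell$, with $H_2$ in place of $\hat H$. By soundness, $\Pr[\ell>\ell^*]\le\epsilon$. For $1\le i\le\ell^*$, let $P_i$ be the law of $X$ restricted to $\{\ell=i\}$, without normalization, and let $F_i$ be the $i$-bit prefix of $F$. As in the leftover hash lemma [HILL99], universality gives
$$\mathbf E_F\sum_z\big(P_i(F_i^{-1}(z))-2^{-i}\|P_i\|_1\big)^2\le\|P_i\|_2^2 .$$
So length $i$ contributes at most $\frac12 2^{i/2}\|P_i\|_2$ to the distance. The $P_i$ have disjoint supports, whence $\sum_i\|P_i\|_2^2\le e^{-nH_2}$. If $\ell^*\ge1$, Cauchy–Schwarz bounds the sum of these contributions by $\frac12(2^{\ell^*+1}e^{-nH_2})^{1/2}\le\epsilon$. Length $0$ contributes nothing. ◀

▶ **Remark.** For $m=1$ every $w_j$ equals $2$, so one stored sample and one collision counter suffice. Both $a(K)$ and $b(K)$ are at most $\sqrt{K\lambda/n}+t/n$, and hence
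$$\Delta_1(K)=O\big(\sqrt{K\lambda/n}+t\ln(2K)/n\big).$$
Thus the coefficient of $t/n$ in [Sko16] drops from $K$ to $\ln(2K)$ with no extra memory. We do not claim optimality under a memory restriction.

### 3.1 Proof of Theorem 1

**Part (a).** Cut the blocks at the change points into i.i.d. *pieces*. A piece $I$ has length $\ell_I$, collision probability $q_I$, and $\mu_I=\binom{\ell_I}2q_I$ expected collisions. There are at most $\lceil n/w\rceil+t$ pieces, so
$$\sum_I(w-\ell_I)\le tw+w-1. \tag{2}$$
In particular, the number $\sigma$ of pieces of length one satisfies $\sigma\le1+tw/(w-1)\le2t+1$.

For a block $B$, let $Z'_B\le Z_B$ count the collisions that occur inside pieces. Its mean is $\mu_B=\sum_{I\subseteq B}\mu_I$. By Lemma 1 and independence, its variance is at most $\mu_B(1+\sqrt{8\mu_B})$. Lemma 2 now gives $\mathbf Ee^{-S}\le\exp(-\sum_Bg(\mu_B))$. By Markov's inequality, with probability at least $1-\epsilon$,
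$$S+\lambda\ge\sum_Bg(\mu_B)\ge\frac1w\sum_I\ell_I\,g(\mu_I). \tag{3}$$
The last step uses $g(\mu_B)\ge g(\mu_I)\ge0$ for $I\subseteq B$. The rest of the argument is deterministic.

Assume (3), let $k$ be accepted, and put $\mu=\binom w2/k\le2$. Since $1+\sqrt{8\mu}+\mu\le(1+\sqrt{2\mu})^2\le(1+w/\sqrt k)^2$,
$$g(\mu)\ge\frac{y(\mu)}{1+y(\mu)}\ge\frac{\theta\binom w2}{k+\theta(\sqrt k+w)^2}\ge\frac{\theta\binom w2}{R}=\frac{w(S+\lambda)}n .$$
Combining this with (3) and Lemma 3, we get
$$n\,g(\mu)\ge(n-\sigma)g(\mu)+\kappa\sum_{\ell_I\ge2}\ell_I\ln\frac{\mu_I}\mu .$$
Therefore $\sum_{\ell_I\ge2}\ell_I\ln(\mu_I/\mu)\le3\sigma$.

For $2\le\ell\le w$, the inequality $\ln x\le x-1$ gives
$$\ell\ln\frac{w(w-1)}{\ell(\ell-1)}\le(w-\ell)+\frac{\ell}{\ell-1}(w-\ell)\le3(w-\ell).$$
Since $q_Ik=\frac{\mu_I}{\mu}\cdot\frac{w(w-1)}{\ell_I(\ell_I-1)}$, we conclude from (2) that
$$\sum_{\ell_I\ge2}\ell_I\ln(q_Ik)\le3\sigma+3\sum_{\ell_I\ge2}(w-\ell_I)\le3\sum_I(w-\ell_I)\le3(t+1)w .$$
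Pieces of length one have nonnegative entropy, so $nH_2\ge(n-\sigma)\ln k-3(t+1)w$. This proves (a), because $k\ge1$ and $\sigma\le2t+1$.

**Part (b).** For $i\ne j$ we have $\Pr[X_i=X_j]\le(\mathrm{CP}(X_i)+\mathrm{CP}(X_j))/2$. Each sample belongs to at most $w-1$ compared pairs. Hence
$$\mathbf Ee^S=\prod_B(1+\theta\,\mathbf EZ_B)\le\exp\frac{\theta n(w-1)}{2K}.$$
By Markov's inequality, $S\le\theta n(w-1)/(2K)+\lambda'$ except with probability $e^{-\lambda'}$. Substitute this into the definition of $R$. ◀

### 3.2 Proof of Theorem 2

**Parameters.** Bounding $\theta_j$ from below by each of its three summands gives
$$u_j\le2^j,\qquad tu_j\le n\theta_j,\qquad u_j\le m. \tag{4}$$
Thus $w_j-1\le\min\{m,2^j\}$. All counters can share one buffer of recent samples, which gives the memory bound.

Also, $w_j\le2\sqrt k$ for every $k\in I_j:=[4^j,4^{j+1}]$. So if counter $j$ accepts a level in $I_j$, it accepts all smaller levels in $I_j$. Finally, $\eta_m(k)/k^{1/4}$ is nondecreasing. Hence $\theta_{j-i}\le2^{-i/2}\theta_j$, and the active scales form an initial segment.

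**Soundness.** Let $j_0$ be the first active scale for which some $k\in I_{j_0}$ has $\Gamma_{w_{j_0}}(k)>H_2$. If there is none, then $\hat H\le H_2$ always.

The scale $j_0$ depends only on the source. By Theorem 1(a), with probability at least $1-\epsilon$ counter $j_0$ accepts no such $k$. It then does not accept $4^{j_0+1}$ either, so the loop ends at $j_0$ or earlier. Every value entering the maximum is therefore at most $H_2$.

**Accuracy.** Write $\eta=\eta_m(K)$. If no scale is active, put $K'=1$. Otherwise let $J$ be the largest active scale with $4^J\le K$, and put $K'=\min\{K,4^{J+1}\}$. In both cases, either $K'=K$ or $\eta_m(K')>1/66$. Since $\eta\ge(K/K')^{1/4}\eta_m(K')$,
$$\ln(K/K')\le4\ln(1+66\eta)\le264\ln(1+\eta). \tag{5}$$
As $\hat H\ge0$, this settles the case with no active scale.

Otherwise, put $\theta=\theta_J\le\min\{\eta,1/66\}$. For $i=0,\dots,J$, apply Theorem 1(b) to counter $j=J-i$ with $\lambda'=(i+2)\lambda$. The total failure probability is at most $\sum_i\epsilon^{i+2}\le\epsilon$. Outside this event, the value $R_j$ computed by counter $j$ satisfies
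$$\frac1{R_j}\le\frac1K+\frac{2(i+3)\theta_j}{4^j}\le\frac1K+\frac{6\theta}{4^j}.$$
Here we used $w_j-1\ge u_j$ and $(i+3)2^{-i/2}\le3$.

Put $k^*=(1-33\theta)K'$, so that $\ln k^*\ge\ln K'-66\theta$. For $j\le J$, counter $j$ accepts every $k\in I_j$ with $k\le k^*$, because
$$\frac{k+\theta_j(\sqrt k+w_j)^2}{R_j}\le(1+9\theta)\Big(\frac kK+24\theta\Big)\le(1+9\theta)(1-9\theta)\le1 .$$

If $k^*<1$, then $\hat H\ge0>\ln k^*$. Otherwise the loop reaches the scale $j\le J$ with $4^j\le k^*<4^{j+1}$, and finds $k_j\in[k^*,4K]$. By (4) and $a(4^j)\le\theta$,
$$t(2\ln k_j+3w_j)\le t(2\ln(4K)+6)+3n\theta,\qquad \ln k_j+3w_j\le8\cdot2^j\le8n\theta .$$
The two left-hand sides add up to the numerator in the definition of $\Gamma_{w_j}(k_j)$. In either case, therefore,
$$\hat H\ge\ln K'-O\big(\theta+t\ln(2K)/n\big).$$
The theorem follows from (5), the bound $\theta\le2\ln(1+\eta)$, and $\hat H\ge0$. ◀

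### 3.3 Proof of Theorem 3

▶ **Lemma 4.** *Let $P$ be the law of an i.i.d. source of rate $h$. Choose another source at random, and let $Q$ be the resulting mixture law. Suppose that, except with probability $\epsilon$, the chosen source is $t$-switching and has rate at most $h-d$. If $Q\ge\sqrt\epsilon\,P$ pointwise, or if $\mathrm{KL}(P\|Q)\le\lambda/12$, then every sound estimator loses $d$ on $P$.*

*Proof.* Include the estimator's coins in the sample space, and let $A=\{\hat H>h-d\}$. Soundness gives $Q(A)\le\epsilon+(1-\epsilon)\epsilon<2\epsilon$. Suppose that $P(A)\ge1/2$. The first hypothesis gives $Q(A)\ge\sqrt\epsilon/2$, and the second gives $Q(A)\ge\epsilon^{1/6}/4$ by (1). Both quantities are at least $2\epsilon$, a contradiction. ◀

We describe five attacks. The first three apply to any i.i.d. source, with distribution $p$ and rate $h$.

**Attack 1: replay.** Replace the first $t$ distributions by point masses at independent draws from $p$. Then $Q=P$, so the estimator loses $th/n$.

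**Attack 2: a hidden atom.** Use $(1-\alpha)p+\alpha V$ throughout, where $V$ is a point mass and $1-\alpha=e^{-\lambda/(2n)}$. Then $Q\ge\sqrt\epsilon P$. The collision probability is at least $\alpha^2$, and $1/\alpha\le1+2n/\lambda$. The estimator loses $h-2\ln(1+2n/\lambda)$.

**Attack 3: resampling, for $\lambda\le n$.** Split time into $t+1$ segments, each of some length $\ell\le1+n/(t+1)$. Put
$$r=\Big\lceil\frac{2n^2}{(t+1)\lambda}\Big\rceil\le\frac{3n^2}{(t+1)\lambda}.$$
For each segment, draw a fresh list of $r$ independent samples from $p$, and output uniformly chosen entries of that list. Given the lists, the source is $t$-switching and has rate at most $\ln r$.

Conditioned on no list position being chosen twice, the output has law $P$. We have $\ell-1\le r/2$, and $1-x\ge e^{-2x}$ on $[0,1/2]$. So this event has probability at least
$$\exp\Big(-\sum_{\text{segments}}\frac{\ell(\ell-1)}r\Big)\ge\exp\Big(-\frac{n^2}{(t+1)r}\Big)\ge\sqrt\epsilon .$$
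The estimator loses $h-\ln r$.

**Proof of part (b).** Under its hypothesis, each loss above is less than $1$. Attack 1 gives $n>t\ln K$. Since $h-1>2\ln3$, Attack 2 forces $n>\lambda$, and then $K<9en^2/\lambda^2$. Attack 3 now gives $K<3en^2/((t+1)\lambda)$. These inequalities prove (b).

For part (a), write $a=a(k)$ and $b=b(k)$.

**Attack 4: a heavier symbol.** Let $U$ be uniform on $k$ symbols, and let $V$ be the point mass at one of them. For $0\le x\le\sqrt{k-1}$ put
$$p_x=(1-s)U+sV,\qquad s=\frac x{\sqrt{k-1}},\qquad\text{so that}\quad\mathrm{CP}(p_x)=\frac{1+x^2}k. \tag{6}$$
Let $\gamma=\min\{1,a\}/12$. Take $P$ and $Q$ i.i.d. from $p_{1/2}$ and $p_{1/2+\gamma}$, with weights $s_0$ and $s_1$. Then $1/(2\sqrt{k-1})\le s_1\le3/4$, and
$$\chi^2(p_{1/2}\|p_{1/2+\gamma})=\frac{(s_1-s_0)^2(1-1/k)}{\big(1/k+s_1(1-1/k)\big)(1-s_1)}\le\frac{(s_1-s_0)^2}{s_1(1-s_1)}\le\frac{12\gamma^2}{\sqrt k}.$$
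Hence $\mathrm{KL}(P\|Q)\le\lambda/12$. The rates differ by at least $\ln(1+4\gamma/5)\ge\gamma/2$. The estimator loses $\min\{1,a\}/24$.

**Attack 5: short bursts.** Let $\beta=\min\{1,b\}$, and assume $\beta\ge4a$ and $\beta\ge4t/n$. The definitions of $a$ and $b$ give
$$\frac t\lambda=\frac{b^3}{a^4}\ge256,\qquad \frac{bn}t=\sqrt k\,\frac{a^2}{b^2}\le\frac{\sqrt k}{16}.$$
Put
$$r=\lfloor k/2\rfloor,\qquad \ell=\Big\lfloor\frac{\beta n}{4t}\Big\rfloor,\qquad N=\lfloor n/\ell\rfloor,\qquad \alpha=\frac t{4N}.$$
Then $r\ge k/3$, $\ell\ge\beta n/(8t)$, $\ell^2\le r$, $N\ge n/(2\ell)\ge2t$ and $\alpha\le1/8$.

Let $P$ be i.i.d. uniform on $\{1,\dots,r\}\times\{\pm1\}$. Fix $N$ disjoint intervals of length $\ell$, and make each a *burst* independently with probability $\alpha$. During a burst, the source is uniform on $\{(i,z_i):i\le r\}$ for a fresh uniform $z\in\{\pm1\}^r$. At all other times it is unchanged.

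The expected number of bursts is $t/4$. By the Chernoff bound, their number lies in $[t/8,t/2]$ except with probability $2e^{-t/32}\le2\epsilon^8\le\epsilon$. The source is then $t$-switching, and its rate has dropped by at least $t\ell\ln2/(8n)\ge\beta/100$.

Let $\Lambda$ be the likelihood ratio of one burst, averaged over $z$, against $\ell$ uniform samples. For fixed $z$, a sample $(i,v)$ contributes the factor $1+z_iv$. With $z'$ an independent copy of $z$,
$$\mathbf E_P\Lambda^2=\mathbf E\Big(1+\frac{\langle z,z'\rangle}r\Big)^\ell\le\mathbf Ee^{\ell\langle z,z'\rangle/r}\le e^{\ell^2/(2r)}\le1+\frac{\ell^2}r .$$
The intervals are independent under both $P$ and $Q$, so
$$\mathrm{KL}(P\|Q)\le N\,\mathbf E_P\frac{\alpha^2(\Lambda-1)^2}{1-\alpha+\alpha\Lambda}\le\frac{2N\alpha^2\ell^2}r\le\frac{t^2\ell^3}{nk}\le\frac{b^3n^2}{64tk}=\frac\lambda{64}.$$
The estimator loses $\beta/100$.

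**Proof of part (a).** Let $d$ be the largest of the applicable losses, with Attacks 1–3 applied to $U$. Then $d\ge t\ln k/n$ and $d\ge\min\{1,a\}/24$. If an assumption of Attack 5 fails, one of these two bounds already gives $d\ge\beta/100$. So, with $x=\max\{a,b\}$, we always have $d\ge\min\{1,x\}/100$.

If $\lambda>n$, then $a\ge1$ and $d\ge1/24$. Attack 2 gives $\ln k\le d+\ln9\le54d$, which suffices.

If $\lambda\le n$, Attacks 2 and 3 give $e^d\ge a^4/9$ and $e^d\ge b^3/3$. For $x\ge3$ this implies $d\ge\ln(x^3/3)\ge\ln(1+2x)$. For $x<3$ we have $\ln(1+2x)\le2\min\{1,x\}\le200d$. Thus $\ln(1+a+b)\le200d$. Since $t\ln(2k)/n\le2d$, we obtain $\Delta_\infty(k)\le202d$. ◀

## 4 Application to On-line Estimation

We have not optimized the constants in Algorithm 2. A designer who knows the nominal entropy can use Algorithm 1 directly, and Theorem 1(a) remains valid if that guess is wrong.

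Take an i.i.d. source with 20 bits of collision entropy per sample, so $K=2^{20}$. Let $n=2^{24}$ and $\epsilon=2^{-80}$, and require safety against $t=2^{12}$ changes. Choose $w=256$ and $\theta=1/5$.

Theorem 1(b) with $\lambda'=\lambda$ gives $R\ge0.78K$ except with probability $\epsilon$. The level $k=768^2$ is then accepted, since $k+\theta(\sqrt k+w)^2=0.7625K$. It certifies **more than 18.8 of the 20 bits** per sample.

For the same parameters, the term $K(t+1)/(n\ln2)$ in [Sko16, Theorem 1] exceeds 369 bits, so that theorem certifies nothing. Reducing this term to 1.2 bits takes more than $2^{32}$ samples.

## 5 Application to Sources of Varying Entropy

When the entropy varies over time, $\ln K$ can be much smaller than $H_2$. We now determine the cost of estimating $H_2$ itself on every $t$-switching source.

▶ **Theorem 4** (Two-sided estimation). *Let $L=\lceil\log_2(nM)\rceil$ and $\tau=\min\{1,\ a(M)+t\sqrt M/n\}$. Consider the requirement that $\Pr[|\tilde H-H_2|\le\delta]\ge1-\epsilon$ on every $t$-switching source. Some estimator $\tilde H$ meets it with $\delta=O(L^3\tau)$. Every estimator that meets it has $\delta=\Omega(\tau/L^3)$.*

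▶ **Remark.** Fix $\epsilon$, and take $n=M$ and $t=\lfloor\sqrt M\rfloor$. Then $\Delta_\infty(M)=O(M^{-1/6})$, while the two-sided error is $\Omega(1/\ln^3M)$. So no sound estimator satisfies the guarantee of Theorem 2 with $H_2$ in place of $\ln K$.

*Proof of the upper bound.* We use [Sko26, Theorem 3] at order two (see also [Sko20, Corollary 5]). It implies that for $\pi\le1/2$, the fraction $\hat q$ of colliding pairs among $O(\sqrt M\ln(1/\pi))$ i.i.d. samples with collision probability $q$ satisfies $|\hat q-q|\le q/5$ except with probability $\pi$.

Take $\pi=1/(nM)$, and call a run of that many samples a *chunk*. Split the stream into *frames* of $L+1$ chunks, so that a frame has length $W=O(\sqrt ML^2)$. From the fractions $\hat q_0,\dots,\hat q_L$ of a frame, compute the pilot value $\tilde q=\max\{\hat q_0,1/M\}$. Let $T_i$ be $1-\hat q_i/\tilde q$ clipped to $[-1/2,1/2]$, and form the Taylor correction
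$$Y=\ln\frac1{\tilde q}+\sum_{r=1}^L\frac{T_1\cdots T_r}r\ \in[-1,\ln M+1].$$

Suppose the frame is i.i.d., and condition on a pilot with $|\tilde q-q|\le q/5$. Then $u=1-q/\tilde q$ lies in $[-1/4,1/4]$, and the $T_i$ are i.i.d. with some mean $u'$. Clipping occurs with probability at most $\pi$ and changes a value by at most $M$. As $\hat q_i$ is unbiased, $|u'-u|\le1/n$.

The conditional mean of $Y$ is $\ln(1/\tilde q)+\sum_{r\le L}(u')^r/r$, while $\ln(1/q)=\ln(1/\tilde q)-\ln(1-u)$. These differ by at most $2/n+2^{-L}$. Bad pilots add at most $\pi(\ln M+1)\le1/n$. Hence $|\mathbf EY-\ln(1/q)|\le4/n$.

Let $\tilde H=(W/n)\sum Y$, summed over the complete frames. At most $t$ frames contain a change, and fewer than $W$ samples are left over. Therefore
$$|\mathbf E\tilde H-H_2|\le\frac4n+\frac{(t+1)W(\ln M+1)}n .$$
By Hoeffding's inequality, $|\tilde H-\mathbf E\tilde H|=O(L\sqrt{W\lambda/n})=O(L^2a(M))$ with probability at least $1-\epsilon$. If $\tau<1$, then $\sqrt M/n\le a(M)$ and the bound follows. If $\tau=1$, it holds because the error is always $O(L)$. ◀

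*Proof of the lower bound.* The estimator $\tilde H-\delta$ is sound and loses no more than $2\delta$. Attacks 4 and 1 give $\delta=\Omega(\min\{1,a(M)\})$ and $\delta=\Omega(t/n)$. It remains to show that
$$\delta=\Omega\big(\min\{1,t\sqrt M/n\}/L^3\big).$$
For bounded $t$ this follows from the first bound, so let $t$ exceed a large absolute constant. Put $D=\lceil\log_2t\rceil+5=O(L)$. If $\sqrt{M-1}<2D^3$, the second bound suffices, so assume otherwise.

Let $f(x)=\ln(1+x^2)$ on $[0,D^3]$. No polynomial of degree at most $D$ is uniformly within $1/4$ of $f$. Indeed, Markov's inequality for polynomials would bound its derivative by $2(f(D^3)+1/4)/D$. This would give $\ln2=f(1)-f(0)\le1/2+O(\ln D/D)$, which is false for large $D$.

We use the duality between approximation and moment matching [WY16]. Among pairs of probability measures on a compact interval with the same first $D$ moments, the largest gap in the mean of a continuous function is twice its best uniform approximation error by polynomials of degree at most $D$. So there are two such measures on $[0,D^3]$ whose means of $f$ differ by at least $1/2$.

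Put $\ell=\lfloor\min\{\sqrt{M-1}/(2D^3),\,n/t\}\rfloor\ge1$. Draw $x_1,\dots,x_t$ independently from one of the two measures. Output $\ell$ samples from each $p_{x_j}$, defined by (6) with $k=M$, and fill the remaining positions with uniform samples. This source is $t$-switching, and
$$H_2=\ln M-\frac\ell n\sum_jf(x_j).$$
The means of $H_2$ in the two experiments differ by at least $t\ell/(2n)$. The sum has standard deviation at most $\sqrt t f(D^3)=o(t)$. So in each experiment, $H_2$ is within $t\ell/(8n)$ of its mean with probability at least $0.9$.

The law $(U+s(V-U))^{\otimes\ell}$ of one segment is a polynomial in $s$, and $s\le1/(2\ell)$. Its term of degree $i$ has $\ell_1$ norm at most $\binom\ell i(2s)^i\le1/i!$. The terms of degree at most $D$ have the same average under both measures. The two experiments are therefore within statistical distance $t\sum_{i>D}1/i!\le t2^{-D}\le1/32$.

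If $\delta<t\ell/(8n)$, comparing $\tilde H$ with the midpoint of the two means identifies each experiment with probability above $0.8$. This is impossible at that distance. Hence $\delta\ge t\ell/(8n)$, as required. ◀

## 6 Conclusion

For independent samples and small losses, safety against $t$ changes adds $(tK\lambda/n^2)^{1/3}+t\ln(2K)/n$, up to constants, to the optimal worst-case loss on i.i.d. sources. A one-pass block counter attains this. Two questions remain open here: the logarithmic factors in Theorem 4, and the optimal loss when changes may react to earlier outputs.
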